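\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Multi-Level Local SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence bound of Castiglia, Das, and
Patterson for Multi-Level Local SGD on smooth, non-convex objectives. The proof
follows a single potential: the objective value at the average model, plus a
time-varying multiple of the spread of the worker models. Adding two one-step
inequalities and telescoping gives a bound that implies the original one, with
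its exact constants, and is linear instead of quadratic in the averaging
period. The original theorem is false as printed. It needs a run of at least
one averaging period, and its step size condition omits a factor that arises in
its own proof. We prove it for all noise levels with that factor restored. We
also prove it under the printed condition for a range of multiplicative noise
levels, and we show that this range is the largest possible up to a constant.
\end{abstract}

\section{Introduction}

Local SGD saves communication by letting workers take several stochastic
gradient steps between averaging rounds. \citet{cdp} extended it to two-level
networks whose workers run at different speeds. In their algorithm, Multi-Level
Local SGD (MLL-SGD), worker $i$ is active in each time step with probability
$p_i$. Each hub averages its own workers every $\tau$ steps, and neighboring
hubs mix their models every $q\tau$ steps. Their main result, Theorem~1 of that
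paper, bounds the mean squared gradient norm at the average model.

The difficulty in proving such a bound is that gradients are evaluated at the
worker models, which drift away from their average. The original proof writes
this drift as a sum over all earlier gradients, each multiplied by a product of
averaging matrices. It splits the sum into two parts, groups each part by
averaging round, and estimates the cross terms between groups. Four
propositions and seven lemmas prepare this calculation.

We show that the history of the algorithm need not be expanded at all. We add
the current spread of the worker models to the objective, with a weight that
counts the remaining time steps, discounted at each hub exchange. Between
exchanges the weight falls by one per step, and this fall pays for the error
that the spread causes. At an exchange the spread contracts, which lets the
weight rise again. One inequality then covers every type of step.

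Some care is needed with the statement. Let $\beta$ be the multiplicative noise
constant, and let $\zeta$ be the second largest eigenvalue modulus of the hub
matrix. The original proof drops a factor depending on $\beta$ from its step
size condition, and the printed theorem fails for large $\beta$. It can also
fail for runs shorter than $q\tau$, which the original proof does not consider.
No proof of the literal statement is therefore possible.

This paper makes three contributions.
$1)$ We prove a stronger form of the convergence bound, using two elementary
lemmas and one telescoping sum.
$2)$ We deduce the original bound, with unchanged constants, for all runs of
length at least $q\tau$. It holds for every $\beta$ once the dropped factor is
restored, and under the printed condition when $\beta\le 2q\tau/(1-\zeta^2)$.
$3)$ We give counterexamples showing that both repairs are needed, and that
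this range of $\beta$ is optimal up to a constant factor.

Section~\ref{related.sec} reviews earlier analyses.
Sections~\ref{problem.sec} and~\ref{alg.sec} fix the model and the algorithm.
Section~\ref{main.sec} states the results, Section~\ref{ex.sec} gives the
counterexamples, and Section~\ref{conclusion.sec} concludes. The complete
convergence proof is in Appendix~\ref{proof.app}.

\section{Related Work}\label{related.sec}

The proof of \citet{cdp} follows the Cooperative SGD analysis of \citet{wj},
which treats equally weighted workers that step at the same rate. From these
two papers we keep the formulation of the algorithm and the descent estimate
for the average model. We replace their treatment of the drift.

Several later works study multi-level networks. \citet{wwcj} analyze
hierarchical SGD with non-IID data and a global server. Closest to our setting,
\citet{sun} study the same two-level network as \citet{cdp}, with non-IID data.
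They already obtain the noise coefficient
$(q\tau-1)/2+q\tau\zeta^2/(1-\zeta^2)$, so linear dependence on the period is
not new. However, their theorem takes $p_i=1$ and $\beta=0$. Its proof again
expands the drift into matrix products, and it uses a spectral proposition of
\citet{cdp}.

Another approach is to derive a recursion for the spread. \citet{kol} do this
for general time-varying symmetric gossip matrices, and they allow
multiplicative noise. Their recursion reaches back over a window of steps and
is then unrolled and summed. \citet{sop} use a per-step recursion for Local SGD
with strongly convex objectives. These results do not give the constants of the
MLL-SGD bound or its dependence on worker rates and weights. Our argument also
has a per-step inequality for the spread, but never solves it.

Potentials that add a disagreement term to an optimality gap are standard in
decentralized optimization; \citet{cbo} give a recent example with local steps.
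The idea of weighting a squared distance by a backward recursion that ends at
zero is taken from the analysis of non-convex SVRG by \citet{reddi}. What we
add is a choice of weights matched to the averaging schedule, under which the
spread cancels exactly and the MLL-SGD constants follow.

\section{System Model and Problem Formulation}\label{problem.sec}

We use the model of \citet{cdp}. There are $N$ workers, partitioned into
sub-networks $\mathcal M^{(1)},\dots,\mathcal M^{(D)}$ with one hub each.
Worker $i$ belongs to sub-network $d(i)$. It has a rate $p_i\in(0,1]$ and a
weight $a_i>0$, where $\sum_i a_i=1$. Put
\[
 b_d=\sum_{i\in\mathcal M^{(d)}}a_i,\qquad
 v_i=\frac{a_i}{b_{d(i)}},\qquad
 P=\sum_{i=1}^N a_ip_i .
\]
The workers minimize $F:\mathbb R^n\to\mathbb R$ using mini-batch gradients
$g(x)$. All norms are Euclidean.

\begin{assumption}\label{F.assum}
There are constants $L>0$, $\beta,\sigma\ge0$, and $F_{\inf}$ such that, for
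all $x$ and $y$:
\begin{enumerate}[label=1\alph*,nosep]
\item $F$ is differentiable and
      $\norm{\nabla F(x)-\nabla F(y)}\le L\norm{x-y}$;
\item $F(x)\ge F_{\inf}$;
\item $\E\,g(x)=\nabla F(x)$;
\item $\E\norm{g(x)-\nabla F(x)}^2\le\beta\norm{\nabla F(x)}^2+\sigma^2$.
\end{enumerate}
\end{assumption}

\section{Algorithm}\label{alg.sec}

All workers start from the same point $x_1$. Write $x_k^{(i)}$ for the model of
worker $i$ at the start of step $k$, and let $m=q\tau$. Step $k=1,2,\dots$ of
MLL-SGD has the following stages.
\begin{enumerate}
\item Worker $i$ subtracts $\eta g_k^{(i)}$ from its model, where $\eta>0$ is
the step size. Here $g_k^{(i)}=g(x_k^{(i)})$ with probability $p_i$, and
$g_k^{(i)}=0$ otherwise. Given the past, all these choices and all mini-batches
are independent.
\item If $\tau$ divides $k$, each model in sub-network $d$ is replaced by the
average $z_d$ of the models in that sub-network, taken with weights $v_i$.
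\item If $m$ divides $k$, each model in sub-network $d$ is then replaced by
$\sum_jH_{jd}z_j$.
\end{enumerate}

\begin{assumption}\label{H.assum}
The $D\times D$ matrix $H$ has the following properties:
\begin{enumerate}[label=2\alph*,nosep]
\item it is positive on the edges of a connected hub graph, with loops allowed,
      and zero elsewhere;
\item $\sum_jH_{jd}=1$ for every $d$;
\item $H_{jd}\,b_d=H_{dj}\,b_j$ for all $j$ and $d$.
\end{enumerate}
\end{assumption}

Let $\zeta$ be the largest modulus of an eigenvalue of $H$ after one copy of
the eigenvalue $1$ is removed, with $\zeta=0$ if $D=1$. As in the original
theorem, $\zeta<1$ throughout.

\section{Analysis}\label{main.sec}

We study the average model and the spread around it,
\[
 u_k=\sum_{i=1}^Na_ix_k^{(i)},\qquad
 S_k=\sum_{i=1}^Na_i\norm{x_k^{(i)}-u_k}^2 .
\]
The results use the abbreviations
\begin{gather*}
 R=\frac{m}{1-\zeta^2},\qquad
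 \delta_i=\eta L\bigl(a_ip_i(\beta+1)-a_ip_i^2+p_i^2\bigr),\\
 B_K=\frac{2(F(x_1)-F_{\inf})}{\eta K}+\sigma^2\eta L\sum_{i=1}^Na_i^2p_i .
\end{gather*}

\begin{theorem}\label{main.thm}
Let Assumptions~\ref{F.assum} and~\ref{H.assum} hold, and suppose that for
every worker $i$,
\begin{equation}\label{step.eq}
 4p_i-p_i^2-2\ \ge\ \delta_i+4L^2\eta^2(R-1)(2R+\beta).
\end{equation}
Then for every $K\ge1$, writing $t_+=\max\{t,0\}$,
\begin{equation}\label{bound.eq}
 \E\Bigl[\frac1K\sum_{k=1}^K\norm{\nabla F(u_k)}^2\Bigr]
 \le B_K+4L^2\eta^2\sigma^2
 \Bigl(\frac{m-1}{2}+\zeta^2R\Bigl(1-\frac mK\Bigr)_+\Bigr)P .
\end{equation}
\end{theorem}

The term $B_K$ is present even if all workers are averaged after every step.
The remaining term is the cost of the network, and it vanishes when $m=1$ and
$\zeta=0$. The following corollary gives the bound of \citet{cdp} in its
original form.

\begin{corollary}\label{orig.cor}
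Let Assumptions~\ref{F.assum} and~\ref{H.assum} hold, let $K\ge q\tau$, and put
$\Gamma=\frac{\zeta}{1-\zeta^2}+\frac{2}{1-\zeta}+\frac{\zeta}{(1-\zeta)^2}$.
Suppose that for every worker $i$,
\begin{equation}\label{origstep.eq}
 4p_i-p_i^2-2\ \ge\ \delta_i+8\kappa_iL^2\eta^2q^2\tau^2\Gamma,
\end{equation}
where either
\begin{enumerate}[label=(\alph*),nosep]
\item $\kappa_i=1$ and $\beta\le2R$, or
\item $\kappa_i=1+p_i(\beta-1)/2$ and $\beta\ge0$ is arbitrary.
\end{enumerate}
Then
\begin{align}
 \E\Bigl[\frac1K\sum_{k=1}^K&\norm{\nabla F(u_k)}^2\Bigr]
 \le B_K\notag\\
 &+4L^2\eta^2\sigma^2q^3\tau^3\Bigl(\frac1{q\tau}-\frac1K\Bigr)
 \Bigl(\frac{\zeta^2}{1-\zeta^2}+\frac{2\zeta}{1-\zeta}
       +\frac1{(1-\zeta)^2}\Bigr)P\notag\\
 &+4L^2\eta^2\sigma^2\,\frac{2-\zeta}{1-\zeta}
 \Bigl(\tau^2\frac{(q-1)(2q-1)}6+\frac{(\tau-1)(2\tau-1)}6\Bigr)P .
 \label{origbound.eq}
\end{align}
\end{corollary}

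Inequality~\eqref{origbound.eq} is the conclusion of Theorem~1 of \citet{cdp},
and letting $K\to\infty$ on its right side gives their limiting bound. Their
printed hypothesis is \eqref{origstep.eq} with $\kappa_i=1$ and no restriction
on $\beta$ or $K$.

Case (b) is the hypothesis to which their proof leads. Their Appendix~C.3
bounds the drift by two terms, $T_1$ and $T_2$, in which the squared gradient
of worker $i$ carries the factors $p_i(\beta-1)+1$ and $1$. The mean of these
factors is the $\kappa_i$ of case (b), and it is lost in the final
substitution. That proof also sums over whole periods, so it takes $K$ to be a
multiple of $q\tau$. Finally, it uses a slightly larger $\Gamma$ than the
statement does. We use the smaller value, which covers both.

Conditions \eqref{step.eq} and \eqref{origstep.eq} require $p_i>2-\sqrt2$.
Changing one identity in the proof gives a guarantee for slower workers as well.

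\begin{corollary}\label{slow.cor}
Theorem~\ref{main.thm} remains true if the left side of \eqref{step.eq} is
replaced by $p_i$ and the right side of \eqref{bound.eq} is divided by $P$.
\end{corollary}

\section{Counterexamples}\label{ex.sec}

We now show why the printed statement must be repaired. The convergence proof
does not depend on this section. Every example has $F(x)=x^2/2$ on $\mathbb R$,
with $L=1$, $F_{\inf}=0$, $p_i=1$, and $a_i=1/N$. Each worker holds two data
points $s=\pm1$ and samples one uniformly in each step. The printed step size
condition becomes
\begin{equation}\label{excond.eq}
 \eta(1+\beta/N)+8\eta^2m^2\Gamma\le1 .
\end{equation}

We first take the loss $f(x;s)=(1+s\sqrt\beta)\,x^2/2$, for which $\sigma=0$,
and start at $x_1=1$. Quadratics with multiplicative noise were used by
\citet{zhang} and \citet{sop} to show the value of frequent averaging. Use one
hub, so that $\Gamma=2$, and let $N=2^{11}$, $\beta=2^{14}$, $q=1$, $\tau=2$,
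and $\eta=1/16$. The left side of \eqref{excond.eq} is $13/16$. A local step
multiplies a model by $15/16-8s$, which has second moment at least $64$. One
period therefore multiplies the common model by the mean of $N$ independent,
identically distributed factors, each with second moment at least $64^2$. This
mean has second moment at least $64^2/N=2$, so $\E\,u_{2j+1}^2\ge2^j$. The
algorithm diverges in mean square, whereas \eqref{origbound.eq} asserts that
$\sum_k\E\,u_k^2\le16$.

The same loss shows that the range $\beta\le2R$ in Corollary~\ref{orig.cor}(a)
has the right order in both the period and the spectral gap. The proof is in
Appendix~\ref{sharp.app}.

\begin{proposition}\label{sharp.prop}
Let $q$, $\tau$, and $\zeta\in[0,1)$ satisfy $R\ge2$, and let $\beta\ge500R$.
There is a two-worker instance with these parameters that satisfies
Assumptions~\ref{F.assum} and~\ref{H.assum} and condition \eqref{origstep.eq}
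with $\kappa_i=1$, but violates \eqref{origbound.eq} for all large $K$.
\end{proposition}

Finally, a restriction on $K$ is needed because the second line of
\eqref{origbound.eq} is negative when $K<q\tau$ and $\sigma>0$. Take
$f(x;s)=x^2/2+sx$, so that $\beta=0$ and $\sigma=1$. Use one hub with $N=2$,
$q=1$, $\tau=2$, $\eta=1/16$, and $x_1=0$. Then \eqref{excond.eq} holds, but
for $K=1$ the right side of \eqref{origbound.eq} is
$\frac1{32}-\frac1{16}+\frac1{64}<0$.

\section{Conclusion}\label{conclusion.sec}

The convergence bound for MLL-SGD follows from a one-step inequality for a
single potential. The network enters only through two facts: averaging
preserves the weighted mean without increasing the spread, and a hub exchange
contracts the spread by $\zeta^2$. The argument gives a smaller error term and
repairs the dependence of the step size on multiplicative noise. We have not
determined the exact value of $\beta$ at which the printed condition stops
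being sufficient; for $R\ge2$ it lies between $2R$ and $500R$.

\appendix

\section{Proof of Theorem~\ref{main.thm} and Its Corollaries}\label{proof.app}

\subsection{Preliminaries}

Let $\E_k$ denote expectation given everything before step $k$. When $k$ is
fixed, we abbreviate
\[
 y=\nabla F(u_k),\qquad h_i=\nabla F(x_k^{(i)}),\qquad
 g_i=g_k^{(i)},\qquad e_i=x_k^{(i)}-u_k .
\]
Assumption~\ref{F.assum} gives $\norm{y-h_i}\le L\norm{e_i}$ and
\begin{equation}\label{moments.eq}
 \E_kg_i=p_ih_i,\qquad
 \E_k\norm{g_i}^2\le p_i\bigl((\beta+1)\norm{h_i}^2+\sigma^2\bigr).
\end{equation}
Since $\nabla F$ is Lipschitz, induction shows that the iterates have finite
second moments, so all expectations below are finite. Set $\rho_k=\zeta^2$ if
$m$ divides $k$, and $\rho_k=1$ otherwise. We say that step $k$ lies in
\emph{period} $\lceil k/m\rceil$.

\subsection{Lemmas}

\begin{lemma}\label{mix.lem}
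We have $u_{k+1}=u_k-\eta\sum_ia_ig_i$ and
$S_{k+1}\le\rho_k\sum_ia_i\norm{e_i-\eta g_i}^2$.
\end{lemma}

\begin{proof}
After stage 1, the weighted mean of the models is $u=u_k-\eta\sum_ia_ig_i$.
Their spread is at most $\sum_ia_i\norm{e_i-\eta g_i}^2$, because this is their
mean squared distance from $u_k$, and mean squared distance is minimized at the
mean. Stage 2 preserves the mean, since $a_i=b_{d(i)}v_i$. By Jensen's
inequality it does not increase the spread, which becomes
$\sum_db_d\norm{z_d-u}^2$.

Stage 3 applies $H^T$ to each coordinate of $(z_d)_d$. By
Assumption~\ref{H.assum}, $H^T$ fixes constant vectors and is self-adjoint for
the inner product on $\mathbb R^D$ with weights $b_d$. It therefore preserves
the subspace orthogonal to the constants, and has norm $\zeta$ there. Each
coordinate of $(z_d-u)_d$ lies in this subspace. Hence stage 3 preserves the
mean and multiplies the spread by at most $\zeta^2$.
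\end{proof}

\begin{lemma}\label{weight.lem}
Let $\omega_k=\sum_{t=k}^K\zeta^{2(\lceil t/m\rceil-\lceil k/m\rceil)}$, with
$0^0=1$ and $\omega_{K+1}=0$. Then $\omega_k=1+\rho_k\omega_{k+1}\le R$ for
$1\le k\le K$, and
\[
 \sum_{k=1}^K(\omega_k-1)\le K\,\frac{m-1}2+\zeta^2R\,(K-m)_+ .
\]
\end{lemma}

\begin{proof}
Separating the term $t=k$ gives the recursion. Each period has $m$ steps, so
$\omega_k\le m(1+\zeta^2+\zeta^4+\cdots)=R$. The displayed sum runs over pairs
$k<t\le K$. At most $K(m-1)/2$ pairs lie in a common period, and each
contributes $1$. All other pairs have $t>m$, and those with a given $t$
contribute at most $m(\zeta^2+\zeta^4+\cdots)=\zeta^2R$ in total.
\end{proof}

\subsection{Proof of Theorem~\ref{main.thm}}

\begin{proof}
We bound the change in each term of the potential
\[
 \Psi_k=\frac2\eta\bigl(F(u_k)-F_{\inf}\bigr)+4L^2\omega_kS_k .
\]

\emph{The objective.} By $L$-smoothness and Lemma~\ref{mix.lem},
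\[
 \frac2\eta\bigl(\E_kF(u_{k+1})-F(u_k)\bigr)
 \le-\sum_i2a_ip_i\ip y{h_i}+\eta L\,\E_k\Bigl\|\sum_ia_ig_i\Bigr\|^2 .
\]
By independence, the last expectation equals
$\norm{\sum_ia_ip_ih_i}^2+\sum_ia_i^2(\E_k\norm{g_i}^2-p_i^2\norm{h_i}^2)$.
Jensen's inequality and \eqref{moments.eq} thus bound the last term by
$\sum_ia_i\delta_i\norm{h_i}^2+\sigma^2\eta L\sum_ia_i^2p_i$. For the first
term we use the identity
\begin{equation}\label{square.eq}
 2p_i\ip y{h_i}=\norm y^2+(4p_i-p_i^2-2)\norm{h_i}^2
 -2\norm{y-h_i}^2+\norm{y-(2-p_i)h_i}^2 .
\end{equation}
Dropping the final square and using $\norm{y-h_i}\le L\norm{e_i}$, we obtain
\begin{align}
 \frac2\eta\bigl(\E_kF(u_{k+1})-F(u_k)\bigr)
 \le{}&-\norm y^2+2L^2S_k+\sigma^2\eta L\sum_ia_i^2p_i\notag\\
 &-\sum_ia_i(4p_i-p_i^2-2-\delta_i)\norm{h_i}^2 .\label{descent.eq}
\end{align}

\emph{The spread.} Let $c=\rho_k\omega_{k+1}=\omega_k-1$, so that
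$0\le c\le R-1$ by Lemma~\ref{weight.lem}. We expand the square below, apply
\eqref{moments.eq}, and use
$-2c\eta p_i\ip{e_i}{h_i}\le\frac12\norm{e_i}^2+2c^2\eta^2\norm{h_i}^2$:
\[
 c\,\E_k\norm{e_i-\eta g_i}^2
 \le\bigl(c+\tfrac12\bigr)\norm{e_i}^2
 +\eta^2c(2c+1+\beta)\norm{h_i}^2+c\,\eta^2\sigma^2p_i .
\]
Averaging with weights $a_i$ and applying Lemma~\ref{mix.lem} gives
\begin{equation}\label{spread.eq}
 \omega_{k+1}\E_kS_{k+1}-\omega_kS_k
 \le-\tfrac12S_k+\eta^2(R-1)(2R+\beta)\sum_ia_i\norm{h_i}^2
 +(\omega_k-1)\eta^2\sigma^2P .
\end{equation}

\emph{The sum.} Add $4L^2$ times \eqref{spread.eq} to \eqref{descent.eq}. On
the right, the terms in $S_k$ cancel, and by \eqref{step.eq} each
$\norm{h_i}^2$ has a non-positive coefficient. Therefore
\[
 \norm{\nabla F(u_k)}^2\le\Psi_k-\E_k\Psi_{k+1}
 +\sigma^2\eta L\sum_ia_i^2p_i+4L^2\eta^2\sigma^2P\,(\omega_k-1).
\]
Take expectations and average over $k=1,\dots,K$. Since $S_1=0$ and
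$\Psi_{K+1}\ge0$, Lemma~\ref{weight.lem} gives \eqref{bound.eq}.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{orig.cor}]
In both cases $\kappa_i\ge\frac12+\frac\beta{4R}$. This is immediate in case
(a). In case (b) it holds because $R\ge1$ and \eqref{origstep.eq} forces
$\frac12<p_i\le1$. Clearing denominators in $\Gamma$ gives
\begin{equation}\label{gamma.eq}
 m^2\Gamma=(2+4\zeta-2\zeta^3)R^2\ge2R^2 .
\end{equation}
Hence $8\kappa_im^2\Gamma\ge4R(2R+\beta)$, so \eqref{step.eq} holds and
Theorem~\ref{main.thm} applies. For $K\ge m$, the right side of
\eqref{bound.eq} is at most that of \eqref{origbound.eq}, because
\begin{gather*}
 \zeta^2R\Bigl(1-\frac mK\Bigr)
 \le m^3\Bigl(\frac1m-\frac1K\Bigr)\frac{\zeta^2}{1-\zeta^2},\\
 \frac{m-1}2=\tau\,\frac{q-1}2+\frac{\tau-1}2
 \le\tau^2\frac{(q-1)(2q-1)}6+\frac{(\tau-1)(2\tau-1)}6 .
\end{gather*}
The second line uses $3(j-1)\le(j-1)(2j-1)$ for integers $j\ge1$.
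\end{proof}

\begin{proof}[Proof of Corollary~\ref{slow.cor}]
Replace \eqref{square.eq} by
$2p_i\ip y{h_i}=p_i\norm y^2+p_i\norm{h_i}^2-p_i\norm{y-h_i}^2$. Since
$p_i\le2$, inequality \eqref{descent.eq} then holds with $P\norm y^2$ in place
of $\norm y^2$ and $p_i$ in place of $4p_i-p_i^2-2$. The rest of the proof is
unchanged.
\end{proof}

\subsection{Comparison to Cooperative SGD}

Let $q=1$, $p_i=1$, and $a_i=1/N$. As $K\to\infty$, the network term in
\eqref{bound.eq} tends to
$2L^2\eta^2\sigma^2\bigl(\frac{1+\zeta^2}{1-\zeta^2}\tau-1\bigr)$. This is
twice the network error in Theorem~1 of \citet{wj} without auxiliary variables.
\citet[Appendix~C.4]{cdp} attribute their quadratic dependence on $\tau$ to
cross terms between time steps that do not vanish when $p_i<1$. No such terms
occur above, and Theorem~\ref{main.thm} shows that unequal rates do not force
this loss.

\section{Proof of Proposition~\ref{sharp.prop}}\label{sharp.app}

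\begin{proof}
Use the multiplicative loss of Section~\ref{ex.sec}, with $x_1=1$. Take two
hubs with one worker each, and let $H$ have diagonal entries $(1+\zeta)/2$ and
off-diagonal entries $(1-\zeta)/2$. Choose $\eta>0$ to give equality in
\eqref{excond.eq}, and put
\[
 \varepsilon=8\eta^2m^2\Gamma,\qquad
 \theta=\frac{\eta^2\beta}2=\eta(1-\eta-\varepsilon),\qquad
 \mu=(1-\eta)^2+\theta=1-\eta(1+\varepsilon).
\]
Since $\eta<2/\beta$, we have $\eta R<1/250$. The identity in \eqref{gamma.eq}
then gives $\varepsilon\le48\eta^2R^2<\eta R/5$. In particular,
$\theta\ge0.99\eta$ and $0<1-\mu\le1.01\eta$.

Let $U_k=\E\,u_k^2$ and $W_k=\E S_k$, so that $U_1=1$ and $W_1=0$. Write the
two models as $u_k\pm r_k$, so that $S_k=r_k^2$. A gradient step multiplies
each of $u_k$ and $r_k$ by $1-\eta$ and adds centered noise of conditional
variance $\theta(u_k^2+r_k^2)$. A hub exchange multiplies the half-difference
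by $\zeta$. Thus
\[
 U_{k+1}=\mu U_k+\theta W_k,\qquad W_{k+1}=\rho_k(\mu W_k+\theta U_k).
\]
Suppose that \eqref{origbound.eq} holds for arbitrarily large $K$. Then
$\sum_kU_k\le1/\eta$, and summing the first recursion gives
\begin{equation}\label{contra.eq}
 \theta\sum_kW_k=\eta(1+\varepsilon)\sum_kU_k-1\le\varepsilon<\eta R/5 .
\end{equation}

For a lower bound, set $c_k=R-j$ when $k$ is the $j$-th step of its period,
$1\le j\le m$. Then $\rho_k(c_{k+1}+1)=c_k$. Multiply the second recursion by
$c_{k+1}+1$ and sum over $k$ to get
\[
 \theta\sum_kc_kU_k=\sum_k\bigl(1+(1-\mu)c_k\bigr)W_k\le1.01\sum_kW_k .
\]
The first recursion gives $U_k\ge\mu^{k-1}$. Within a period, both $c_k$ and
$\mu^{k-1}$ decrease, and $c_k$ has mean $R-(m+1)/2\ge(R-1)/2\ge R/4$.
Chebyshev's sum inequality, applied to each period, gives
$\sum_kc_kU_k\ge R/(4(1-\mu))$. Hence
\[
 \theta\sum_kW_k\ge\frac{0.99^2}{4\cdot1.01^2}\,\eta R>\frac{\eta R}5 ,
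\]
which contradicts \eqref{contra.eq}.
\end{proof}

\end{document}
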